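\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dHaus}{d_{\mathrm{Haus}}}
\allowdisplaybreaks

\title{Minimax Rates for Localized Level Sets\\ in Mode-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{probability of localized level sets} (\textit{PLLS}), introduced by Hang, ranks the density at a point among the density values in a surrounding ball of mass $k_L/n$. Its level sets serve as clusters. We determine their minimax rates in Hausdorff distance, including the logarithmic factors and the dependence on $k_L$.
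First, under Hang's smoothness, unflatness and regularity conditions, we show that the plug-in rate cannot be improved, and that no estimator of the PLLS is uniformly consistent unless $k_L$ exceeds an explicit power of $n$.
Second, we show that excluding thin level sets gains only a power of $\log n$, which we identify and attain. As a result, localized level sets are polynomially harder to estimate than ordinary ones. For an $\alpha$-H\"older density with $\alpha<1$, a nondegenerate boundary and $k_L\asymp n$, the rate is $n^{-\alpha/(2\alpha+d)}(\log n)^{-(\alpha+d)/(2\alpha+d)}$ instead of $(\log n/n)^{1/(2+d)}$. This remains so when the density is known near the level set and only the radius of one ball is unknown.
\end{abstract}

\section{Introduction}

\textit{Density-based clustering} defines clusters as the components of a level set of the density \cite{hartigan}. One level cannot capture clusters of very different heights, and a common remedy is to compare the density at a point with the density around it \cite{zhu}. Hang \cite{hang} made this comparison by a local rank, the \textit{probability of localized level sets} (\textit{PLLS}). The clustering algorithm BDMBC of that paper estimates the PLLS from bagged $k$-distances and applies one threshold $\lambda$ to it.

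Suppose that the density is $\alpha$-H\"older with unflatness exponent $\gamma$, and that the level set has regularity exponent $\beta$. Let $k_L$ be the number of neighbors used for the rank, and put $\psi_n:=(\log n/n)^{\alpha/(2\alpha+d)}$. The error bound for the PLLS in \cite[Proposition 10]{hang} is $n\psi_n^\gamma/k_L$. Its $1/\beta$-th power enters the bound for the level set, which becomes $(\log n/n)^{1/(2\alpha+d)}$ when $\beta\le\alpha\gamma$ \cite[Theorem 2]{hang}. The preprint calls this rate optimal by reference to \cite{tsybakov97,jiang}, while the abstract of the journal version calls the level set rates fast.

Those lower bounds concern an ordinary level set $\{f\ge t\}$ at a known level $t$. For such sets the Hausdorff rate is $(\log n/n)^{1/(2\beta+d)}$ as soon as the set has no thin parts, and the smoothness of $f$ plays no role \cite{tsybakov97,singh}. One might therefore expect a mild geometric condition to allow a large improvement over the bounds of \cite{hang}. We are not aware of any lower bound for the PLLS itself.

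In this paper we show that no such improvement exists. A localized level set is cut at a local quantile of the density. This quantile can depend on a rough part of the density that lies far from the set and is not constrained by its geometry. Our contributions, for dimensions $d\ge2$, are the following.

\textit{(i)} We find the minimax rates of the PLLS and of its level sets for all $\beta\ge1$ and $\lambda\in(1/2,1)$, as functions of $n$ and $k_L$. For $k_L\asymp n$ they agree with the bounds of \cite{hang}. We also prove that uniform consistency is impossible when $k_L\le n^{1-\alpha\gamma/(2\alpha+d)}$. A second construction covers $\beta<1$ for thresholds close to one.

\textit{(ii)} For level sets without thin parts and $1\le\beta\le d$, we show that $\psi_n$ can be replaced by $\psi_n/\log n$ and by nothing smaller. The only exception is $\alpha=\beta=\gamma=1$, where we also find the exact rate.

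Section \ref{sec:method} gives the notation and the estimator, and Section \ref{sec:results} states and discusses the theorems. Section \ref{sec:error} presents the two propositions on which they rest. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists what remains open.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $d\ge2$ and $\X:=[-1/2,1/2]^d$. We observe $n$ independent points from a distribution $P$ with density $f$ on $\X$, and write $P_n$ for their empirical measure. We denote the Lebesgue measure by $\mu$, the closed Euclidean ball by $B(x,s)$, and the volume of the unit ball by $V_d$. Put
\[
\theta:=k_L/n,\qquad r:=(\theta/V_d)^{1/d},\qquad h_n:=(\log n/n)^{\frac1{2\alpha+d}},\qquad \psi_n:=h_n^\alpha .
\]
The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ do not depend on $n$, $k_L$ or $f$. All statements are for sufficiently large $n$.

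For $x\in\X$, let $B_x=B(x,\rho(x))$ be the ball with $P(B_x)=\theta$. The \textit{local distribution function}, the PLLS and its level sets are
\[
G_x(t):=\frac{P(\{f\le t\}\cap B_x)}{\theta},\qquad p(x):=G_x(f(x)),\qquad L(\lambda):=\{x\in\X:p(x)\ge\lambda\}.
\]

\subsection{A Debiased Estimator of the Local Distribution Function}\label{sec:estimator}

Put $\omega:=C_1\psi_n$, $K:=\lfloor c_0\log n\rfloor$ and $M:=C_2K$, with constants fixed in Section \ref{sec:proofG}. Partition $\X$ into cubic \textit{cells} of side $h:=1/\lceil1/h_n\rceil$, and let $\widetilde f$ be the histogram of the first half of the sample. For a level $t$, define
\[
Y_t:=\{\widetilde f<t-\omega/2\},\qquad Z_t:=\{|\widetilde f-t|\le\omega/2\}.
\]
On $Z_t$ the histogram cannot decide whether $f\le t$. There we estimate $S((f-t)/\omega)$, where $S(z)=\sum_{k=0}^Ka_kz^k$ is the approximation of $\eins\{z\le0\}$ given in Lemma \ref{lem:poly}.

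From the second half of the sample take $K$ consecutive batches, whose sizes are independent Poisson variables of mean $n_1:=n/(4K)$. If the data run out, the estimator is set to zero. Let $\widehat f^{\,i}_j(x)$ be the number of points of batch $i$ in the dyadic subcell of side $2^{-j}h$ that contains $x$, divided by $n_1(2^{-j}h)^d$. Put $\widehat\Delta^i_0:=(\widehat f^{\,i}_0-t)/\omega$ and $\widehat\Delta^i_j:=(\widehat f^{\,i}_j-\widehat f^{\,i}_{j-1})/\omega$ for $j\ge1$. For a ball $A$, define
\begin{equation}\label{eq:T}
T_t(x):=\sum_{k=0}^Ka_k\sum_{j_1+\dots+j_k\le M}\ \prod_{i=1}^k\widehat\Delta^i_{j_i}(x),
\qquad
\widehat P(A,t):=P_n'(A\cap Y_t)+t\int_{A\cap Z_t}T_t\,d\mu,
\end{equation}
where $P_n'$ is the empirical measure of the second half.

Finally, take the ball around $x$ whose radius is the distance to the $k_L$-th nearest sample point. Round its radius and the coordinates of its center to multiples of $1/n$, and call the result $A_x$. We set $\widehat G_x(t):=\widehat P(A_x,t')/\theta$, where $t'$ is the point of the grid $n^{-1}\mathbb Z\cap[0,\overline c+1]$ nearest to $t$ and $\overline c$ is the upper bound on $f$.

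\section{Theoretical Results}\label{sec:results}

Fix $\alpha,\gamma\in(0,1]$, $\beta>0$ and $0<\underline c<1<\overline c$. We consider thresholds $\lambda\in(1/2,1)$, since $p(x)\to1/2$ as $\theta\to0$ at every interior point where $f$ has a nonzero gradient. Put $u_0:=\min\{\lambda-1/2,1-\lambda\}/4$.

\begin{assumption}[Boundedness and smoothness]\label{ass:smooth}
For all $x,y\in\X$, we have $\underline c\le f(x)\le\overline c$ and $|f(x)-f(y)|\le c_L\|x-y\|^\alpha$.
\end{assumption}

\begin{assumption}[Unflatness]\label{ass:unflat}
For all $t\in\mathbb R$ and $e>0$, we have $P(|f-t|\le e)\le c_\gamma e^\gamma$.
\end{assumption}

\begin{assumption}[$\beta$-regularity with thickness $\kappa\ge0$]\label{ass:reg}
For all $u\in(0,u_0]$ and $x\in L(\lambda-u)$, there is a ball $D\subset L(\lambda)$ of radius at least $\kappa ru^{1/\beta}$ with $\dist(x,D)\le c_\beta ru^{1/\beta}$.
\end{assumption}

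The first two are Assumptions 1 and 3 of \cite{hang}, and the second goes back to \cite{polonik}. For $\kappa=0$ the ball $D$ may be a point. Assumption \ref{ass:reg} is then Assumption 4 of \cite{hang} for the given $k_L$, with distances measured in units of the neighborhood radius $r$. This unit only affects constants when $k_L\asymp n$. A positive $\kappa$ excludes long thin parts, in the manner of condition [B] of \cite{singh}.

Let $\F_\kappa$ be the class of densities that satisfy the three assumptions, and let
\[
\mathcal R_n(\F):=\inf_{\widehat L}\sup_{f\in\F}\E\,\dHaus\bigl(\widehat L,L(\lambda)\bigr).
\]
Estimators may be randomized. Throughout, $c_L,c_\gamma,c_\beta$ are sufficiently large and $\kappa,\theta_0$ are sufficiently small, in terms of $d,\alpha,\beta,\gamma,\lambda,\underline c,\overline c$. For an arbitrary fixed $\varepsilon>0$, we consider the range
\begin{equation}\label{eq:range}
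n^{\varepsilon}\psi_n^\gamma\le\theta\le\theta_0 .
\end{equation}

\subsection{Minimax Rates under $\beta$-Regularity}

\begin{theorem}\label{thm:plain}
Let $\beta\ge1$. Uniformly over the range \eqref{eq:range},
\[
\inf_{\widehat p}\sup_{f\in\F_0}\E\|\widehat p-p\|_\infty\asymp\frac{\psi_n^\gamma}{\theta},
\qquad
\mathcal R_n(\F_0)\asymp r\Bigl(\frac{\psi_n^\gamma}{\theta}\Bigr)^{1/\beta}.
\]
If instead $1\le k_L\le n^{1-\alpha\gamma/(2\alpha+d)}$, the first risk is at least $c$ and the second is at least $cr$.
\end{theorem}

The next theorem treats the remaining exponents.

\begin{theorem}\label{thm:steep}
Let $\alpha\gamma\le\beta<1$, and let $\theta_1\le\theta\le\theta_0$ for a fixed $\theta_1>0$, on which the constants of the class may depend. If $1-\lambda$ is sufficiently small in terms of $d$, then $\mathcal R_n(\F_0)\asymp\psi_n^{\gamma/\beta}$. If $\beta<\alpha\gamma$, then for any $\lambda$ and $\theta$, every $f\in\F_0$ has $L(\lambda)=\X$.
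\end{theorem}

\subsection{Minimax Rates for Thick Level Sets}

\begin{theorem}\label{thm:thick}
Let $1\le\beta\le d$ and $\kappa>0$. Uniformly over the range \eqref{eq:range},
\[
\mathcal R_n(\F_\kappa)\asymp r\Bigl(\frac{\eta_n^\gamma}{\theta}\Bigr)^{1/\beta},
\qquad
\eta_n:=\begin{cases}
\psi_n\max\bigl\{1/\log n,\ \theta^{\frac{d-1}{d+2}}\bigr\},&\text{if }\alpha=\beta=\gamma=1,\\[2pt]
\psi_n/\log n,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The term $\psi_n/\log n$ is not caused by the shape of the set, nor by the behavior of $f$ near it.

\begin{theorem}\label{thm:known}
Let $\beta=\gamma=1$ and $\theta_1\le\theta\le\theta_0$ for a fixed $\theta_1>0$. There are families $\mathcal G_n\subset\F_\kappa$ and cubes $W_n$ with $\mu(W_n)\to0$ such that:
\begin{enumerate}
\item[(i)] all members of $\mathcal G_n$ coincide outside $W_n$, and $\dist(W_n,L(\lambda))\ge r/4$ for each of them;
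\item[(ii)] $L(\lambda)$ is the union of a spherical shell common to all members and a ball centered at $0$;
\item[(iii)] $\mathcal R_n(\mathcal G_n)\gtrsim\psi_n/\log n$.
\end{enumerate}
\end{theorem}

\subsection{Comments and Discussions}

\subsubsection{Comments on the Rates of BDMBC}

By Theorem \ref{thm:steep}, the condition $\beta\le\alpha\gamma$ of \cite[Theorem 2]{hang} allows a nontrivial level set only when $\beta=\alpha\gamma$. In that case the cited theorem takes $k_L\asymp n$, and Theorems \ref{thm:plain} and \ref{thm:steep} give a lower bound matching its rate $h_n$. For $\beta>\alpha\gamma$ they show that no method attains $h_n$. The experiments of \cite{hang} use much smaller values of $k_L$ than its theory. The last part of Theorem \ref{thm:plain} shows that uniform guarantees over $\F_0$ cannot be extended to such values. Our proofs use no result of \cite{hang}, and our upper bounds are for histogram estimators rather than for BDMBC.

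\subsubsection{Comments on Ordinary Level Sets}

Let $\beta=\gamma=1$ and $k_L\asymp n$. Thick ordinary level sets have the rate $(\log n/n)^{1/(2+d)}$ for every $\alpha$ \cite{tsybakov97,singh}. By Theorem \ref{thm:thick}, localized level sets have the same rate when $\alpha=1$ and a polynomially slower one when $\alpha<1$. For $d=2$ and $\alpha=1/2$, the exponents are $1/4$ and $1/6$.

Highest density regions \cite{cadre,samworth}, which correspond to $k_L=n$, also have an unknown threshold. That threshold is determined by the density on the region itself, so Theorem \ref{thm:known} has no analogue for them.

\subsubsection{Comments on the Techniques}

Polynomial approximation and priors with matching moments were developed for nonsmooth functionals by Lepski, Nemirovski and Spokoiny \cite{lns} and by Cai and Low \cite{cailow}. They give the upper bound $(n\log n)^{-\alpha/(2\alpha+d)}$ for the $L_1$-norm with $d=1$ \cite{lns,han} and for the excess mass \cite{butucea}. A lower bound of order $\psi_n/\log n$ for the excess mass in one-dimensional white noise is reported in \cite[Section 3]{butucea}. We use both tools, together with the pilot step of \cite{han}. Those estimators work at a single bandwidth, whereas the sum over finer scales in \eqref{eq:T} also corrects the smoothing bias. The construction in Section \ref{sec:hard} is specific to the PLLS.

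\section{Error Analysis}\label{sec:error}

\subsection{Bounding the Error of the Local Distribution Function}\label{sec:errG}

\begin{proposition}\label{prop:G}
Let Assumptions \ref{ass:smooth} and \ref{ass:unflat} hold. With probability at least $1-Cn^{-2}$,
\[
\|\widetilde f-f\|_\infty\lesssim\psi_n
\qquad\text{and}\qquad
\sup_{x,t}|\widehat G_x(t)-G_x(t)|\lesssim\theta^{-1}(\psi_n/\log n)^\gamma .
\]
\end{proposition}

\subsection{Least Favorable Densities}\label{sec:hard}

We build a crater with a steep hill at its center. Every point of the hill has the whole crater floor in its ball $B_x$, so the hill is cut at a single density level. A terrace near the crater wall lies at about that level and controls the cut. The terrace itself has PLLS at most about $1/2$, so it stays away from $L(\lambda)$. Small satellites of the hill appear or disappear as the cut moves.

Choose a small $\tau\le1/100$, put $\Lambda:=2/\tau$, and then choose a small $c_*$. Take $\eta,\ell>0$ and an integer $N\ge0$, and set
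\[
v:=\eta^\gamma,\qquad w:=r(v/\theta)^{1/\beta},\qquad u_1:=v/(5\theta).
\]
We assume $\beta\ge1$ and
\begin{equation}\label{eq:cond}
\theta\le c_*,\qquad v\le c_*\theta,\qquad \eta^{1/\alpha}\le10\ell\le w,\qquad Nw\le c_*r,\qquad NV_d\ell^d\le v/100 .
\end{equation}
The first two conditions give $\theta\le r$, and hence $\eta^{1/\alpha}\le\eta\le v\le w$. The radius $R\in[r/2,r]$ below is fixed in \eqref{eq:calib}.

\medskip\noindent\textit{Crater and hill.} Let $\sigma(x):=\bigl|\|x\|-r/\tau\bigr|$ be the distance to the \textit{rim} $\{\|x\|=r/\tau\}$. Put
\[
g_0(x):=r/\tau-R-\sigma(x),\qquad g_1(x):=\Lambda(\tau r-\|x\|).
\]
Inside the rim, $g_0(x)=\|x\|-R$.

\medskip\noindent\textit{Satellites.} Take points $y_1,\dots,y_N$ of norm $\tau r+w$ at mutual distances at least $w$. The function $\phi_j$ depends only on $s=\|x-y_j\|$, and equals $-2\eta-10\Lambda(s-\ell)$ for $s\ge\ell$. On the \textit{tip} $B(y_j,\ell)$ it takes one of two forms. A \textit{low} satellite is linear in $s$, with value $-\eta$ at $s=0$. A \textit{high} satellite interpolates linearly between the values $2\eta,\eta,-2\eta$ at $s=0,\ell-\ell',\ell$, where $\ell':=\min\{\ell/2,\eta\}$.

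\medskip\noindent\textit{Terrace.} Let $W$ be a cube of volume $v$ centered at $x_W:=(R-\tau r,0,\dots,0)$. Outside $W$, put $g_2:=-\Lambda\dist(\cdot,W)$. Divide $W$ into $J$ equal subcubes. On the $i$-th, put
\[
g_2:=\eta(1-\varrho)/2+\xi_i\Phi(\varrho),
\]
where $\varrho\in[0,1]$ is the normalized $\ell_\infty$-distance from its center. Here $\Phi$ is continuous, equals $1$ on $[0,0.9^{1/d}]$, and is linear on each half of the remaining interval, with $\Phi(1)=0$ and $\int_0^1\Phi(\varrho)\varrho^{d-1}d\varrho=0$. Its minimum is at most $-9$, so its nonzero slopes exceed $1$ in absolute value.

\medskip
The density is
\[
f:=1+\frac{\tau}{\sqrt d}\Bigl(g-\int_\X g\,d\mu\Bigr),\qquad g:=\max\{g_0,g_1,g_2,\phi_1,\dots,\phi_N\}.
\]
We use two families of such densities.
\begin{itemize}
\item \textit{Family I.} Here $J=1$ and $\xi_1=0$. Exactly one satellite is high. It is called \textit{visible}, and the others are \textit{hidden}.
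\item \textit{Family II.} Here $\psi_n\le c_*r$, the subcubes have side in $[h_n/2,h_n]$, and $4\eta\le|\xi_i|\le\psi_n$. All satellites are low. The terrace is \textit{raised} if $\mu(W\cap\{g>0\})\ge0.8v$, and then the satellites are called hidden. It is \textit{lowered} if $\mu(W\cap\{g\le-2\eta\})\ge0.8v$, and then they are called visible.
\end{itemize}

\begin{proposition}\label{prop:hard}
Each family admits a common choice of $R$ for which the following holds. Let $f$ belong to Family I, or to Family II with a raised or lowered terrace.
\begin{enumerate}
\item[(i)] We have $f\in\F_0$. If $10\ell=w$, then $f\in\F_\kappa$. In both cases the ball in Assumption \ref{ass:reg} can even be taken inside $L(\lambda+u)$.
\item[(ii)] A visible satellite has $p(y_j)\ge\lambda+u_1$. A hidden one has $p(y_j)<\lambda-u_1$ and $\dist(y_j,L(\lambda))\ge w/2$.
\item[(iii)] If $N=0$, then $L(\lambda)$ consists of a shell around the rim, common to the family, and a ball $B(0,s)$ with $s\le2\tau r$. We have $s\le\tau r$ if the terrace is raised, and $s\ge\tau r+2\eta/\Lambda$ if it is lowered.
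\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:errG}}\label{sec:proofG}

We first record a classical approximation of the step function. The facts used in its proof can be found in \cite{devore}.

\begin{lemma}\label{lem:poly}
For $K\ge2$ there is a polynomial $S(z)=\sum_{k=0}^Ka_kz^k$ with $|a_k|\le3^K$ and
$|S(z)-\eins\{z\le0\}|\le C\min\{1,(K|z|)^{-3}\}$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $K$ and integral one, bounded by $CK^{-3}\varphi^{-4}$ on $[-\pi,\pi]$. Its convolution with $\eins\{\cos\varphi\le0\}$ has the form $S(\cos\varphi)$, with $0\le S\le1$ on $[-1,1]$. The distance from $\varphi$ to the nearest jump is at least $|\cos\varphi|$, which gives the error bound. By Bernstein's bound on ellipses, $|S|\le(1+\sqrt2)^K$ on the unit circle. Cauchy's formula then bounds the coefficients.
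\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:G}]
For large $C_1$, Bernstein's inequality and a union bound give $\|\widetilde f-f\|_\infty\le\omega/2$ with probability at least $1-n^{-2}$. Condition on a first half for which this holds. Then
\[
Y_t\subset\{f\le t\}\subset Y_t\cup Z_t,\qquad |f-t|\le\omega\ \text{ on }Z_t,\qquad \mu(Z_t)\lesssim\psi_n^\gamma .
\]
The second half runs out with probability at most $e^{-cn}$. Extending it by further independent points, we may treat the batches as independent Poisson processes of intensity $n_1f$.

\textit{Bias.} Let $x\in Z_t$ and $\Delta_j:=\E\widehat\Delta_j^i(x)$. By Assumption \ref{ass:smooth}, $|\Delta_j|\le C2^{-j\alpha}$ and $\sum_j\Delta_j=(f(x)-t)/\omega$. The factors of each product in \eqref{eq:T} are independent. Hence $\E T_t(x)$ is the expansion of $S(\sum_j\Delta_j)$ without the terms with $j_1+\dots+j_k>M$, and
\[
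\Bigl|\E T_t(x)-S\Bigl(\frac{f(x)-t}\omega\Bigr)\Bigr|
\le3^K2^{-\alpha M/2}\sum_{k\le K}\Bigl(\sum_{j\ge0}C2^{-j\alpha/2}\Bigr)^k\le2^{-K}
\]
for a large integer $C_2$. Splitting according to the dyadic size of $K|f-t|/\omega$, Lemma \ref{lem:poly} and Assumption \ref{ass:unflat} give
\[
\int_{Z_t}\Bigl|S\Bigl(\frac{f-t}\omega\Bigr)-\eins\{f\le t\}\Bigr|\,d\mu\lesssim\sum_{j\ge0}2^{-3j}(2^j\omega/K)^\gamma\lesssim(\psi_n/K)^\gamma .
\]
Replacing the weight $f$ by $t$ on $Z_t$ costs $O(\psi_n^{1+\gamma})$. So the bias of $\widehat P(A,t)$ as an estimator of $P(\{f\le t\}\cap A)$ is $O((\psi_n/K)^\gamma)$.

\textit{Fluctuation.} Since $d>\alpha\gamma$, there is $b>0$ with $h^{(d-\alpha\gamma)/2}\le n^{-3b}$. Fix $s\ge\max\{2,(d+4)/b\}$, and write $\|\cdot\|_s$ for the $L_s$-norm of a random variable. A centered Poisson variable with parameter $m$ has norm at most $C_s\max\{1,\sqrt m\}$. For $c_0\le1$ we have $n_1h^d\gtrsim\psi_n^{-2}$, so $\|\widehat\Delta_j^i(x)\|_s\le C_s2^{jd}$ on $Z_t$. Each inner sum in \eqref{eq:T} has at most $2^{M+K}$ terms. By independence,
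\[
\|T_t(x)\|_s\le(K+1)3^K2^{M+K}C_s^K2^{Md}\le n^b,
\]
once $c_0$ is small enough. Here we use that $C_2$ and $C_s$ do not depend on $c_0$.

The set $Z_t$ consists of $O(\psi_n^\gamma/h^d)$ cells, and their contributions are independent. The Marcinkiewicz--Zygmund inequality gives
\[
\Bigl\|\int_{A\cap Z_t}(T_t-\E T_t)\,d\mu\Bigr\|_s\lesssim(\psi_n^\gamma/h^d)^{1/2}h^dn^b\lesssim\psi_n^\gamma n^{-2b}.
\]
There are $O(n^{d+2})$ pairs of a rounded ball and a grid level. By Markov's inequality, all these integrals are at most $\psi_n^\gamma n^{-b}$ in absolute value, with probability at least $1-Cn^{-2}$. With the same probability, Hoeffding's inequality bounds all deviations of $P_n'(A\cap Y_t)$ by $C\sqrt{\log n/n}$.

\textit{Rounding.} The Vapnik--Chervonenkis inequality for balls gives $P(A_x\triangle B_x)\lesssim\sqrt{\log n/n}$ for all $x$, with probability at least $1-n^{-2}$. Rounding $t$ costs $O(n^{-\gamma})$. These errors and the fluctuations are $o((\psi_n/\log n)^\gamma)$. Division by $\theta$ completes the proof.
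\end{proof}

\subsection{Proofs Related to Section \ref{sec:hard}}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
In this proof $O(\cdot)$ hides constants depending only on $d$, while $c$ and $C$ may depend on $\tau$ and $\lambda$. We take $c_*\le\tau$ so small that $r/\tau\le1/8$, that $u_1\le u_0$, and that $w$, $\operatorname{diam}W$ and $\sup_W|g_2|$ are at most $\tau r/10$.

\textit{Step 1: the pieces and the choice of $R$.}
Put $U:=B(0,2\tau r)$ and $U':=B(x_W,\tau r)$. Comparing slopes shows that $g_1<g_0$ outside $U$, that $g_2<g_0$ outside $U'$, and that $\phi_j\le g_1$ outside $B(y_j,w/4)\subset U$. Thus $g=g_0$ outside $U\cup U'$. Moreover, $g=g_2$ on $W$, $g=\phi_j$ on the $j$-th tip, and
\begin{equation}\label{eq:close}
\phi_j\le g_1+Cw\quad\text{everywhere.}
\end{equation}
The oscillation of $g$ on $\X$ is at most $\sqrt d$, so $|f-1|\le\tau$.

Making a satellite high adds the same integral for every $j$, and the terms $\xi_i\Phi$ integrate to zero. So $\int g\,d\mu$ and $P(\tau r\le\|x\|\le R)$ are constant within each family. They are also continuous in $R$. The second quantity is below $\theta/2$ at $R=r/2$ and equals $(1-O(\tau))\theta$ at $R=r$. We can therefore choose $R$ with
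\begin{equation}\label{eq:calib}
P(\tau r\le\|x\|\le R)=\lambda\theta+v/2 .
\end{equation}

\textit{Step 2: smoothness and unflatness.}
The pieces are $C$-Lipschitz, except on the tips and, in Family II, on $W$. On a tip, $\phi_j$ has oscillation at most $4\eta$ and Lipschitz constant at most $3\eta/\ell'$, where $\ell'\ge\eta^{1/\alpha}/20$. On $W$ in Family II, $g_2$ has oscillation $O(\psi_n)$ and Lipschitz constant $O(\psi_n/h_n)$. In both cases the $\alpha$-H\"older constant is bounded. This proves Assumption \ref{ass:smooth}.

Outside $W$ and the tips, each piece is a function of the distance to a point or to $W$, with slope at least $1$ in absolute value. This part of $\{|g-t|\le e\}$ has volume at most $C(1+Nw^{d-1})e\le Ce$. On a tip the radial slopes are at least $\eta/\ell$ in absolute value. On a subcube of $W$, the function $g_2$ has at most three linear pieces in $\varrho$, each with slope at least $\eta/2$ in absolute value. The tips and $W$ have total volume at most $2v$, so they contribute at most $Cv\min\{1,e/\eta\}\le Ce^\gamma$. This proves Assumption \ref{ass:unflat}.

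\textit{Step 3: the PLLS outside $U$.}
We have $\rho(x)\le3r$ everywhere, and $\rho(x)=(1+O(\tau))r$ if $B(x,3r)\subset\X$. For $x\in U'$ we have $g(x)\le\tau r$, so
\[
\{g\le g(x)\}\cap B_x\subset B(0,R+\tau r)\subset B(0,\|x\|+3\tau r).
\]
The last ball lies in a half-space whose boundary is at distance $3\tau r$ from $x$. Hence $p\le1/2+O(\tau)$ on $U'$.

Let $F(s)$ be the fraction of the volume of $B(0,r)$ in the slab $\{0<z_1<2s\}$. We claim that
\begin{equation}\label{eq:slab}
1-p(x)\ge F(\sigma(x))-O(\tau)\qquad\text{for }x\notin U\cup U',
\end{equation}
with equality up to $O(\tau)$ if $\sigma(x)\le r$. Indeed, $\{g>g(x)\}$ contains $\{\sigma<\sigma(x)\}$, and the two sets agree in $B_x$ if $\sigma(x)\le r$. There are three cases.
\begin{itemize}
\item If $\|x\|<r/(2\tau)$, then $\{\sigma<\sigma(x)\}$ contains the outward half of $B_x$.
\item If $\|x\|\ge r/(2\tau)$, then $\|x+z\|=\|x\|+z\cdot x/\|x\|+O(\tau r)$ for $\|z\|\le3r$. Up to volume $O(\tau\theta)$, the set $\{\sigma<\sigma(x)\}$ therefore agrees in $B_x$ with a slab of width $2\sigma(x)$ that has $x$ on its boundary. This proves the claim when $B(x,3r)\subset\X$.
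\item If $B(x,3r)\not\subset\X$, then $\sigma(x)\ge3r$. By the same expansion, it suffices to show that $z\cdot x\le0$ with probability at least $1/2$ when $x+z$ is uniform on $B_x\cap\X$. By reflection, assume that all $x_i\ge0$. Given $|z_1|,\dots,|z_d|$, the signs of the $z_i$ are independent, and each is either fair or surely negative. So $z\cdot x$ is a symmetric variable plus a nonpositive constant, as required.
\end{itemize}

Define $0<s_0<s_1<r/2$ by $F(s_0)=u_0$ and $F(s_1)=1/2-u_0$. For small $\tau$, we obtain
\begin{equation}\label{eq:shell}
\{\sigma\le s_0\}\subset L(\lambda+u_0),\qquad L(\lambda-u_0)\setminus U\subset\{\sigma<s_1\}.
\end{equation}

Next let $s:=\sigma(x)\in[s_0,s_1]$, and move $x$ radially toward the rim by $b\le s-s_0$, to a point $x'$. Put $E:=\{z:\sigma(x+z)<s\}$ and $E':=\{z:\sigma(x'+z)<s-b\}$. Then
\[
\theta(1-p(x))=\int_{E\cap B(0,\rho(x))}f(x+z)\,dz,\qquad
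\theta(1-p(x'))=\int_{E'\cap B(0,\rho(x'))}f(x'+z)\,dz .
\]
Here $|f(x+z)-f(x'+z)|\le b$, and both $B_x$ and $B_{x'}$ have mass $\theta$. So replacing $\rho(x')$ by $\rho(x)$ and $f(x'+z)$ by $f(x+z)$ changes the second integral by $O(r^db)$.

Since $\sigma$ is $1$-Lipschitz, $E'\subset E$. On the part of $B_x$ across the rim from $x$, translation by $x'-x$ increases $\sigma$. Hence $x+(E\setminus E')$ contains the points of that part with $s-b\le\sigma<s$. They form a shell of thickness $b$ that passes within $2s_1<r$ of $x$. For small $\tau$, its volume in $B_x$ is at least $cr^{d-1}b$. For small $r$, it follows that
\[
p(x')-p(x)\ge cb/r .
\]
Near the rim, $p$ is radial and is the same for all members of a family. Together with \eqref{eq:shell}, this shows that $L(\lambda')\setminus U$ is a spherical shell containing $\{\sigma\le s_0\}$ whenever $|\lambda'-\lambda|\le u_0$. Its two radii are $Cr$-Lipschitz in $\lambda'$.

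\textit{Step 4: the PLLS inside $U$.}
Let $m(t):=P(\{g\le t\}\cap B(0,2r))$, which is continuous by Step 2. The set in this definition lies in $B(0,R+t)$. There is $r_1=(1-O(\tau))r\le r$ such that $B(0,r_1)\subset B_x\subset B(0,2r)$ for all $x\in U$. Hence, for $x\in U$,
\[
P(\{g\le t\}\cap B_x)=m(t)\qquad\text{for all }t\le r_1-R .
\]
Also $m(r_1-R)\ge P(B(0,r_1)\setminus(U\cup U'))>(\lambda+u_0)\theta$. For $|\lambda'-\lambda|\le u_0$, put $q(\lambda'):=\min\{t:m(t)\ge\lambda'\theta\}$. Then
\[
L(\lambda')\cap U=\{x\in U:g(x)\ge q(\lambda')\}.
\]
Since $\lambda'>1/2$, we have $r/2\le R+q(\lambda')\le r$. Thus $|q(\lambda')|\le r/2$, and $g_0<q(\lambda')$ on $U$. So $L(\lambda')\cap U$ is the union of the \textit{central ball} $B(0,\tau r-q(\lambda')/\Lambda)$, whose radius is at least $3\tau r/4$, and the possibly empty balls $\{\phi_j\ge q(\lambda')\}$.

Let $u\le u_0$ and $q_\pm:=q(\lambda\pm u)$. We have $g=g_0$ on the half-annulus $\{R+q_-<\|x\|\le R+q_+,\ x_1<0\}$. Therefore $2u\theta=m(q_+)-m(q_-)\ge cr^{d-1}(q_+-q_-)$, that is,
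\begin{equation}\label{eq:q}
q_+-q_-\le Cru .
\end{equation}

We now locate $q(\lambda')$ for $|\lambda'-\lambda|\le u_1$. The set $\{g\le0\}\cap B(0,2r)$ is the annulus in \eqref{eq:calib} without the parts of $W$ and of the tips where $g>0$. The tips have volume at most $v/100$.
\begin{itemize}
\item In Family I, and for a raised terrace, $m(0)\le\lambda\theta+v/2-0.99\cdot0.8v<\lambda\theta-v/5$. Hence $q(\lambda')>0$.
\item In Family I, $g\le\eta/2$ on $W$, so $m(\eta/2)\ge\lambda\theta+v/2-0.0101v$. Hence $q(\lambda')\le\eta/2$.
\item For a lowered terrace, $g\le-2\eta$ on the annulus, except on the tips, on at most a fifth of $W$, and in layers of width at most $2\eta$ along its two spheres and around $W$. Since $\eta\le v$ and $r$ is small,
\[
m(-2\eta)\ge\lambda\theta+v/2-1.01\cdot0.21v-O(r^{d-1}\eta)\ge\lambda\theta+v/5 .
\]
Hence $q(\lambda')\le-2\eta$.
\end{itemize}
At these levels the ball of a hidden satellite is empty. The ball of a visible satellite has radius at least $\ell/2$, and its boundary lies on a piece of $\phi_j$ with slope at least $1$ in absolute value. Whenever some satellite is hidden, $q(\lambda)>0$, so $L(\lambda)\cap U$ lies in the union of $B(0,\tau r)$ and the high tip, if there is one. This proves (ii) and (iii).

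\textit{Step 5: regularity.}
Let $0<u\le u_0$ and $x\in L(\lambda-u)$. Note that $u\le u^{1/\beta}\le1$. If $x$ lies in the shell or in the central ball, Step 3 and \eqref{eq:q} place it within $Cru$ of a ball of radius $cr$ in $L(\lambda+u)$.

Otherwise $x$ lies in the ball of a satellite. If $u>u_1$, then $w\le5ru^{1/\beta}$. By \eqref{eq:close} and \eqref{eq:q}, $x$ is then within $Cru^{1/\beta}$ of the central ball of $L(\lambda+u)$. If $u\le u_1$, the satellite is visible. By \eqref{eq:q}, $x$ is within $Cru$ of its ball in $L(\lambda+u)$. That ball has radius at least $\ell/2$, which is at least $ru^{1/\beta}/20$ when $10\ell=w$. This proves (i).
\end{proof}

\subsection{Proofs Related to Section \ref{sec:results}}

In the upper bounds we clip $\widehat p$ to $[0,1]$ and replace an empty $\widehat L$ by $\X$. The losses are then bounded, so events of probability $O(n^{-2})$ are negligible.

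For the lower bounds we use the following standard fact \cite[Theorems 2.2 and 2.5]{tsybakov09}. If $N\ge2$ sampling distributions have pairwise Kullback--Leibler divergences at most a small absolute constant times $\log N$, and their targets are pairwise $\delta$ apart, then the minimax risk is at least $c\delta$. Two members of Family I differ only on two tips, and by at most $4\eta$. With Proposition \ref{prop:hard}, this shows that for Family I
\begin{equation}\label{eq:fano}
N\ge2,\quad n\eta^2\ell^d\le c\log N
\quad\Longrightarrow\quad
\mathcal R_n\gtrsim w\ \text{ and }\ \inf_{\widehat p}\sup_f\E\|\widehat p-p\|_\infty\gtrsim v/\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Let $\widehat p(x):=\widehat G_x(\widetilde f(x))$. On the event of Proposition \ref{prop:G}, Assumption \ref{ass:unflat} gives $\|\widehat p-p\|_\infty\le\delta:=C\psi_n^\gamma/\theta$. Using an offset, as in \cite{rigollet}, put $\widehat L:=\{\widehat p\ge\lambda-\delta\}$. Then $L(\lambda)\subset\widehat L\subset L(\lambda-2\delta)$, so $\dHaus(\widehat L,L(\lambda))\le c_\beta r(2\delta)^{1/\beta}$. This argument is valid for every $\beta>0$.

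For the lower bounds, take Family I with $\eta=c_1\psi_n$, $10\ell=\eta^{1/\alpha}$ and $N=\lceil n^b\rceil$. We have $r/w\ge n^{\varepsilon/\beta}$ and $v/\ell^d\ge1/\eta$. So \eqref{eq:cond} holds for a small $b>0$ that does not depend on $c_1\le1$. Since $n\eta^2\ell^d\le c_1^2\log n$, \eqref{eq:fano} applies when $c_1$ is small.

If $\theta\le n^{-\alpha\gamma/(2\alpha+d)}$, take instead $\eta=(c_1\theta)^{1/\gamma}$, $10\ell=\eta^{1/\alpha}$ and $N=2$. For small $c_1$, \eqref{eq:cond} holds and $n\eta^2\ell^d\le c_1$. Now \eqref{eq:fano} applies with $v/\theta=c_1$ and $w=c_1^{1/\beta}r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steep}]
The function $\rho$ is $1$-Lipschitz, so $P(B_x\triangle B_y)\lesssim\|x-y\|$. With Assumptions \ref{ass:smooth} and \ref{ass:unflat}, this gives $|p(x)-p(y)|\lesssim\|x-y\|^{\alpha\gamma}/\theta$. The set $L(\lambda)$ is closed and contains the maximizers of $f$. If it is not $\X$, there are points at arbitrarily small distances $s>0$ from it. For these, Assumption \ref{ass:reg} gives $s\lesssim r(s^{\alpha\gamma}/\theta)^{1/\beta}$, which is impossible if $\beta<\alpha\gamma$.

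Now let $\alpha\gamma\le\beta<1$. The upper bound was shown in the previous proof. For the lower bound we use three hills in a row, each cut at a level where a neighbor has a terrace. Put $\theta':=(1-\lambda)\theta$ and $b:=\beta/\gamma\in[\alpha,1/\gamma]$. Take radii with $V_ds_1^d/\theta'\in[0.45,0.55]$ and $V_ds_2^d/\theta'\in[0.3,0.4]$, and define
\[
\pi_{a,a'}(s):=\begin{cases}
2-s/s_2,&0\le s\le s_2,\\
1-\bigl((s-s_2)/(s_1-s_2)\bigr)^{a},&s_2\le s\le s_1,\\
-(s/s_1-1)^{a'},&s_1\le s\le2s_1,\\
1-s/s_1,&s\ge2s_1.
\end{cases}
\]
With $x_\pm:=(\pm0.6r,0,\dots,0)$, let $g$ be the maximum of the background $-2-\|x\|/r$, the middle hill $\pi_{b,1/\gamma}(\|x\|)$ and the outer hills $\pi_{1/\gamma,b}(\|x-x_\pm\|)$. For small $1-\lambda$ we have $5s_1\le r/20$. Each hill then exceeds the background only in its \textit{neighborhood}, the ball of radius $r/20$ around its center.

Put $w:=(c_1\psi_n)^{1/b}$ and $\ell:=w^{b/\alpha}/2\le w/2$. Choose $N\asymp1/w$ points $y_j$ at distance $s_1+w$ from $x_+$ and at mutual distances at least $w$. For the $j$-th hypothesis, replace $g$ on $B(y_j,\ell)$ by
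\[
\max\bigl\{g(x),\ -(2w/s_1)^b(\|x-y_j\|/\ell)^\alpha\bigr\}.
\]
This leaves $g$ unchanged on the boundary of the ball, and the new piece is a constant multiple of $-\|x-y_j\|^\alpha$. Let $f_j:=1+c(g-\int g\,d\mu)$, with $c$ so small that $|f_j-1|\le0.01$ and $\underline c\le f_j\le\overline c$. All exponents lie in $[\alpha,1/\gamma]$, so Assumptions \ref{ass:smooth} and \ref{ass:unflat} hold. By the Poincar\'e--Miranda theorem on the rectangle of admissible radii, we can choose $s_1,s_2$ with
\[
P(B(x_+,s_1))+P(B(0,s_1))=\theta'=2P(B(x_+,s_2))+P(B(0,s_2)).
\]
These masses do not depend on $j$.

Let $H(x):=P(\{g>g(x)\}\cap B_x)$, so that $\theta(\lambda-p(x))=H(x)-\theta'$.
\begin{itemize}
\item In an outer neighborhood, $B_x$ contains that neighborhood and the middle one, and misses the third. So $H(x)\le\theta'$ if $g(x)\ge0$. Otherwise, the flat part of the middle hill below level $0$ gives $H(x)-\theta'\gtrsim\min\{1,|g(x)|\}^\gamma$.
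\item In the middle neighborhood, $B_x$ contains all three. So $H(x)\le\theta'$ if $g(x)\ge1$. Otherwise, the flat parts of the outer hills below level $1$ give $H(x)-\theta'\gtrsim\min\{1,1-g(x)\}^\gamma$.
\item Elsewhere, move $x$ by $r/20$ toward $0$. The open ball of radius $r/(20\sqrt d)$ around the new point lies in $\{g>g(x)\}\cap B_x$, and in $\X$ by convexity. So $H(x)\ge2\theta'$ for small $1-\lambda$.
\end{itemize}
Thus $L(\lambda)=B(x_-,s_1)\cup B(0,s_2)\cup B(x_+,s_1)\cup\{y_j\}$. Both minima above are at least $c\dist(x,L(\lambda))^b$. Hence $\lambda-p(x)\gtrsim\dist(x,L(\lambda))^\beta$ outside $L(\lambda)$, and $f_j\in\F_0$.

The level sets are pairwise $w$ apart, and the divergences are at most $Cnw^{2b}\ell^d\le Cc_1^2\log n$. For small $c_1$, the risk is therefore at least $cw\asymp\psi_n^{\gamma/\beta}$.
\end{proof}

The remaining proofs need two priors that match in many moments but put most of their mass on opposite sides of zero. We obtain them by the duality argument of \cite{lns}.

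\begin{lemma}\label{lem:prior}
Let $K\ge1$, $a:=1/(100K)$ and $E:=[-1,-a]\cup[a,1]$. There are probability measures $\nu_+,\nu_-$ on $E$ whose first $K$ moments agree and which satisfy $\nu_\pm(\{\pm a\})\ge0.96$.
\end{lemma}

\begin{proof}
Let $Q$ be a polynomial of degree at most $K$. Bernstein's inequality gives $|Q'|\le2K\sup_{[-1,1]}|Q|$ on $[-a,a]$. Hence $\sup_{[-1,1]}|Q|\le2\sup_E|Q|$, and $|Q(a)-Q(-a)|\le0.08\sup_E|Q|$. By the Hahn--Banach and Riesz theorems, there are nonnegative measures $\pi_+,\pi_-$ on $E$, of total mass at most $0.08$, with $Q(a)-Q(-a)=\int Q\,d(\pi_+-\pi_-)$ for all such $Q$. Taking $Q=1$ shows that they have a common mass $m\le0.04$. Put $\nu_\pm:=(\delta_{\pm a}+\pi_\mp)/(1+m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
\textit{Upper bound.} We first note that
\begin{equation}\label{eq:key}
n\eta_n^2\,\theta\,(\eta_n^\gamma/\theta)^{d/\beta}\ge\log n .
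\end{equation}
For $\alpha=\beta=\gamma=1$, this is the inequality $\eta_n\ge\psi_n\theta^{(d-1)/(d+2)}$. Otherwise it follows from $\theta^{1-d/\beta}\ge1$, $\gamma/\beta<1/\alpha$ and $n\psi_n^{2+d/\alpha}=\log n$.

Let $\delta:=C_3\eta_n^\gamma/\theta$ with $C_3$ large. On the event of Proposition \ref{prop:G}, $\delta$ bounds the error of $\widehat G$. It also bounds the increment of $G_x$ between adjacent grid levels. Let $\widehat q(x)$ be the first grid level at which $\widehat G_x\ge\lambda-3\delta$. Then $\lambda-4\delta\le G_x(\widehat q(x))\le\lambda-\delta$. With $\eta':=(\theta\delta/c_\gamma)^{1/\gamma}$, Assumption \ref{ass:unflat} gives
\[
f-\widehat q\ge\eta'\ \text{ on }L(\lambda),\qquad f-\widehat q\le-\eta'\ \text{ outside }L(\lambda-5\delta).
\]

Partition $\X$ into equal cubes $Q$ whose diameter lies between $\kappa r\delta^{1/\beta}/2$ and $\kappa r\delta^{1/\beta}$. Adapting the histogram rule of \cite{singh}, let $\widehat L$ be the union of the cubes with $P_n(Q)\ge\int_Q\widehat q\,d\mu$. By \eqref{eq:key}, $n\eta'^2\mu(Q)/\log n$ can be made as large as we wish by the choice of $C_3$. Bernstein's inequality then gives $|P_n(Q)-P(Q)|<\eta'\mu(Q)$ for all $Q$, with probability at least $1-n^{-2}$.

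Consequently, every cube inside $L(\lambda)$ is selected, and every selected cube meets $L(\lambda-5\delta)$. A ball of radius $\kappa r\delta^{1/\beta}$ in $\X$ contains a whole cube. Assumption \ref{ass:reg} with $u=\delta$ and $u=5\delta$ now gives $\dHaus(\widehat L,L(\lambda))\lesssim r\delta^{1/\beta}$.

\textit{Lower bound from the terrace.} Apply Lemma \ref{lem:prior} with $K:=\lceil C_4\log n\rceil$. Take Family II with $\eta:=a\psi_n/4$, $N=1$ and $10\ell=w$. Since $\beta\le d$, we have $V_d\ell^d=10^{-d}\theta(v/\theta)^{d/\beta}\le v/100$. The other conditions in \eqref{eq:cond}, and $\psi_n\le c_*r$, follow from \eqref{eq:range}. The number of subcubes satisfies $J\asymp v/h_n^d\to\infty$ and $J\le n$.

Let $\xi_i=\psi_n\zeta_i$, with the $\zeta_i$ drawn independently from $\nu_+$ or from $\nu_-$. With probability tending to one, at least $90\%$ of them equal $a$ in the first case and $-a$ in the second. Since $\Phi=1$ on $90\%$ of each subcube, the terrace is then raised or lowered, respectively. So both priors give mass $1-o(1)$ to $\F_\kappa$.

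We bound the total variation distance between the two resulting laws of the sample. Let $\bar f$ be the density obtained by setting all $\xi_i=0$. On the $i$-th subcube $Q_i$ we have $f=\bar f(1+\zeta_i\chi)$, where $|\chi|\le C\psi_n$ and $\int_{Q_i}\chi\bar f\,d\mu=0$. The assignment of the observations to the subcubes and to $\X\setminus W$ therefore has the same law for all $\xi$. Given this assignment, both laws are products over these regions, and they agree on $\X\setminus W$.

Suppose that $Q_i$ receives $m_i$ observations. Their likelihood ratio with respect to $\bar f$ is $\sum_k(\int\zeta^kd\nu_\pm)e_k$, where $e_k$ is the $k$-th elementary symmetric polynomial in their values of $\chi$. Under $\bar f$ the $e_k$ are orthogonal, with $\E e_k^2\le\binom{m_i}k(C\psi_n^2)^k$. The terms with $k\le K$ are the same for both priors. Since $\E\binom{m_i}k\le(Cnh_n^d)^k/k!$ and $nh_n^d\psi_n^2=\log n$, the conditional distance $\mathrm{TV}_i$ on $Q_i$ satisfies
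\[
\E\,\mathrm{TV}_i^2\le\sum_{k>K}\frac{(C\log n)^k}{k!}\le n^{-4}
\]
for large $C_4$. The total variation distance is thus at most $Jn^{-2}\to0$.

Given an estimator $\widehat L$, decide for $\nu_-$ if $\dist(y_1,\widehat L)<w/4$. By Proposition \ref{prop:hard}(ii), this distinguishes a lowered from a raised terrace whenever $\dHaus(\widehat L,L(\lambda))<w/4$. The two error probabilities of any test sum to at least $1-o(1)$. Hence $\mathcal R_n(\F_\kappa)\gtrsim w=r(\eta^\gamma/\theta)^{1/\beta}$, with $\eta\asymp\psi_n/\log n$.

\textit{Lower bound in the exceptional case.} For $\alpha=\beta=\gamma=1$, take also Family I with $\eta=c_1\psi_n\theta^{(d-1)/(d+2)}$, $10\ell=w$ and $N=\lceil n^{\varepsilon/2}\rceil$. Since $r/w\ge n^\varepsilon$ and $v/\ell^d\gtrsim(\theta/v)^{d-1}\ge n^\varepsilon$, condition \eqref{eq:cond} holds. Moreover, $n\eta^2\ell^d\lesssim n\eta^{d+2}\theta^{1-d}\le c_1^2\log n$. For small $c_1$, \eqref{eq:fano} gives the second term in $\eta_n$.
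\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Use Family II as in the previous proof, but with $N=0$. Let $\mathcal G_n$ consist of its members with a raised or lowered terrace, and let $W_n:=W$. Claims (i) and (ii) follow from the construction and Proposition \ref{prop:hard}.

Fix $y$ with $\|y\|=2\tau r$. By Proposition \ref{prop:hard}(iii), $\dist(y,L(\lambda))$ is at least $\tau r$ for a raised terrace and at most $\tau r-2\eta/\Lambda$ for a lowered one. An estimator with Hausdorff error below $\eta/\Lambda$ therefore distinguishes the two cases. The total variation bound of the previous proof gives $\mathcal R_n(\mathcal G_n)\gtrsim\eta\asymp\psi_n/\log n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how far the level set bounds for the PLLS can be improved. Under $\beta$-regularity alone, the plug-in rate is minimax. For thick level sets with $1\le\beta\le d$, the gain is exactly $(\log n)^{\gamma/\beta}$, except when $\alpha=\beta=\gamma=1$, where it can be smaller. The obstruction is the local threshold, which depends on the density away from the clusters.

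Several cases remain open. Our lower bounds do not cover $d=1$, thresholds $\lambda\le1/2$, or $k_L>\theta_0n$. For $\beta<1$ we have treated only $\F_0$, with $k_L\asymp n$ and $\lambda$ close to one. For thick sets with $\beta>d$, a satellite would have larger volume than the terrace, and the rate may be different. Finally, our estimators use the parameters of the class, and we have not studied adaptation.

\end{document}
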